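# The Approximability of Fully Observed Quantile Matrix Factorization at Extreme Quantile Levels

Claude

*Autonomous unpublished manuscript*

## Abstract

Quantile Matrix Factorization (QMF) fits a rank-$r$ matrix under the check loss at a tunable level $\tau$. For a fully observed matrix and $\tau\le1/2$, algorithms for the $L_1$ loss approximate the QMF optimum within a factor of order $1/\tau$. We ask how much of this deterioration is necessary. For every fixed $r\ge1$, we show that the correct exponent is $1/2$. A polynomial-time algorithm achieves the factor $O_r(\tau^{-1/2})$, while the factor $\tau^{-1/2+\varepsilon}$ is NP-hard when $\tau$ is part of the input. One additional latent factor removes the dependence on $\tau$: with output rank $r+1$, we obtain a $\mathrm{poly}(r)$ approximation at every level, with fits that do not cross. For fixed $r$ and polynomially bounded integer data, a randomized algorithm achieves $4r+4+\varepsilon$ at any single level with this output rank. Under the Small Set Expansion Hypothesis, for $r\ge2$ and $\tau$ part of the input, the factor $r-\varepsilon$ is NP-hard at every constant output rank.

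## 1 INTRODUCTION

Matrix factorization approximates data by a product $M=U^\top V$, where $U\in\mathbb R^{r\times m}$ and $V\in\mathbb R^{r\times n}$. QMF measures the error by the check loss $\rho_\tau(x)=(\tau-1/2)x+|x|/2$. At $\tau=1/2$, this is the $L_1$ loss up to a constant. Other levels describe the tails of the data, which are often the main interest. For example, service guarantees usually concern a very high quantile of latency.

Liu *et al.* (2023) aim at the global optimum of QMF. They assume a restricted isometry property (RIP), smooth the check loss and apply alternating minimization. The level $\tau$ does not appear explicitly in their convergence statements. In their noiseless experiment, however, fast convergence begins about twice as late at $\tau=0.2$ and $0.8$ as at the median. This suggests a question about the problem itself: *does QMF become harder for every algorithm as $\tau$ moves into the tail, and at what rate?*

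We study this question for an arbitrary, fully observed matrix, so the measurement operator is the identity and its RIP constant is zero. By symmetry, let $\tau\le1/2$. Using a median fit at level $\tau$ loses a factor of order $1/\tau$. We know of no better dependence on $\tau$ in the literature. Our contributions are as follows.

First, we determine the exponent of $\tau$ at output rank $r$. We give a polynomial-time algorithm with factor $\mathrm{poly}(r)\,\tau^{-1/2}$. For every fixed $r\ge1$, the factor $\tau^{-1/2+\varepsilon}$ is NP-hard.

Second, we show that a rank-one correction of a median fit, found by one convex program, gives the factor $\mathrm{poly}(r)$ at every level. The fits for different levels can be ordered entrywise. For fixed $r$, polynomially bounded integer data and a single level, the factor is $4r+4+\varepsilon$. Under the Small Set Expansion Hypothesis (SSEH) and for $r\ge2$, no constant number of extra factors allows $r-\varepsilon$.

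Third, we show that RIP cannot replace entrywise observation. For one explicit isometry and $r=1$, even the factor $\tau^{-1+\varepsilon}$ is NP-hard.

Our algorithms are deterministic once a median fit is given, although some known methods for finding that fit are randomized. In all our lower bounds, $\tau$ is part of the input and tends to zero with the size of the instance.

## 2 RELATED WORK

Karatzoglou & Weimer (2010) and Zhu *et al.* (2017) used QMF for recommendation. Shen *et al.* (2022) proved statistical and convergence guarantees for the check loss under a planted model with random noise. These works and Liu *et al.* (2023) do not give approximation factors for arbitrary data.

Much more is known at the median. Exact $L_1$ approximation is NP-hard at rank one (Gillis & Vavasis, 2018). Approximation algorithms were developed by Song *et al.* (2017), Chierichetti *et al.* (2017), Ban *et al.* (2019) and Mahankali & Woodruff (2021), and we use them for initialization. The closest work on asymmetric losses is Song *et al.* (2019), who select $O(r\log n)$ columns under a general entrywise loss. Their factor is proportional to a monotonicity constant of the loss, which is $(1-\tau)/\tau$ for the check loss.

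As $\tau\to0$, the fit is forced below the data, as in the underapproximation problem of Gillis & Glineur (2010). Gillis & Shitov (2019) used the signs of the factors to prove that rank-one $L_\infty$ approximation is NP-hard, and our first reduction also encodes truth values by signs. Our second reduction starts from Manurangsi (2017). Like Hardt *et al.* (2014), it extracts large edge-free sets from a matrix of bounded rank.

Three further ideas are borrowed. We use Auerbach bases, computed as in Awerbuch & Kleinberg (2008). Our local coordinates are an oblique version of the orthographic retraction (Absil & Oseledets, 2015). Avoiding quantile crossing by adding a scale term to a median fit goes back, in regression, to He (1997).

## 3 PROBLEM FORMULATION

For a linear map $\mathcal A$ and observations $b$, QMF minimizes $\sum_i\rho_\tau(b_i-\mathcal A(M)_i)$ over matrices of rank at most $r$. Except in Theorem 6.5, $\mathcal A$ is the identity and the observations form a rational matrix $B\in\mathbb Q^{m\times n}$. Since $\rho_\tau(x)=\rho_{1-\tau}(-x)$, we take a rational $\tau\le1/2$ and put $K=(1-\tau)/\tau\ge1$.

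Let $x^+=\max(x,0)$ and $x^-=(-x)^+$. Inequalities between matrices are entrywise, $\|Z\|_1=\sum_{i,j}|Z_{ij}|$, and $\|Z\|_{\max}=\max_{i,j}|Z_{ij}|$. Dividing the check loss by $\tau$ gives

$$\Phi_K(Z)=\sum_{i,j}\big(Z_{ij}^++KZ_{ij}^-\big),\qquad \mathrm{OPT}_K(k)=\min_{\operatorname{rank}M\le k}\Phi_K(B-M).$$

We write $\mathrm{OPT}_K=\mathrm{OPT}_K(r)$ and let $\hat M$ attain it. This value is nondecreasing in $K$. We will repeatedly use

$$\|Z\|_1\le\Phi_K(Z),\qquad \Phi_K(Y+Z)\le\Phi_K(Y)+K\|Z\|_1,\tag{3.1}$$

$$\|XYZ\|_{\max}\le\|X\|_{\max}\|Y\|_1\|Z\|_{\max},\qquad \|XYZ\|_1\le\|X\|_1\|Y\|_{\max}\|Z\|_1.\tag{3.2}$$

**DEFINITION 1.** *For $\alpha\ge1$, an $\alpha$-start is a rational matrix $M_0$ of rank at most $r$ with $e:=\|B-M_0\|_1\le\alpha\,\mathrm{OPT}_1$.*

We assume $e>0$, since otherwise $M_0$ is optimal at every level. The following starts can be computed in polynomial time:

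- **(S1)** $\alpha=\mathrm{poly}(r)$, by a randomized algorithm, with $r$ part of the input (Mahankali & Woodruff, 2021, Appendix C).
- **(S2)** $\alpha=O(r)$, deterministically, for fixed $r$ (Chierichetti *et al.*, 2017).
- **(S3)** $\alpha=1+\varepsilon$, by a randomized algorithm, for fixed $r$ and $\varepsilon$ and integer entries bounded by $\mathrm{poly}(mn)$ (Ban *et al.*, 2019, Theorem 1).

Even an optimal start can be poor at level $\tau$. For $B=-I_2$ and $r=1$, the matrix $\operatorname{diag}(-1,0)$ is a $1$-start with loss $K$, while the matrix with all entries $-1$ has loss $2$. Nevertheless, by (3.1), a start is close to $\hat M$:

$$\|M_0-\hat M\|_1\le\Delta:=e+\mathrm{OPT}_K\le(\alpha+1)\mathrm{OPT}_K.\tag{3.3}$$

## 4 TWO CONVEX SURROGATES FOR QMF

To exploit (3.3), we construct two convex upper bounds on the loss. Both use a basis adapted to the $L_1$ norm.

**LEMMA 1.** *Let $\mathcal L\subseteq\mathbb R^m$ be a subspace of dimension $k$. There are $U,P\in\mathbb R^{k\times m}$ such that the rows of $U$ span $\mathcal L$ and have $L_1$ norm at most one, $PU^\top=I$, and $\|P\|_{\max}\le1$. Given a rational basis of $\mathcal L$, such a pair with $\|P\|_{\max}\le2$ can be computed in polynomial time.*

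*Proof.* As the rows of $U$, choose $k$ vectors in the unit ball of $\mathcal L$ that maximize the absolute determinant relative to a fixed basis. By Cramer's rule, their coordinate functionals have norm at most one. The Hahn–Banach extensions of these functionals are the rows of $P$.

For the computation, begin with the normalized given basis. Exchange a basis vector for another vector of the ball whenever this more than doubles the absolute determinant. The best exchange is found by linear programming over a fixed polytope, whose vertices have polynomial bit length. Hence there are polynomially many exchanges. At termination, the coordinate functionals have norm at most two, and a linear program finds $P$. ∎

### 4.1 A Rank-One Correction

Every low-rank matrix is dominated by a rank-one matrix of comparable size.

**PROPOSITION 1.** *If $\operatorname{rank}D\le k$, there are vectors $a,c\ge0$ with $|D_{ij}|\le a_ic_j$ for all $i,j$, and $\|a\|_1=\|c\|_1\le(k\|D\|_1)^{1/2}$.*

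*Proof.* Apply Lemma 1 to the column space of $D$, so that $D=U^\top(PD)$. Let $c_j$ be the $L_1$ norm of column $j$ of $D$, and let $a_i=\sum_l|U_{li}|$. The entries in column $j$ of $PD$ have modulus at most $c_j$, so $|D_{ij}|\le a_ic_j$. Also $\|a\|_1\|c\|_1\le k\|D\|_1$. Rescale $a$ and $c$ to equalize their norms. ∎

Thus a rank-one shift moves a start below the unknown optimum. To find a good shift for a matrix $M$, let $W=(M-B)^+$ be its overshoot. For $a,c\ge0$, define

$$\Psi_K(a,c)=\tfrac14\big(\|a\|_1+\|c\|_1\big)^2+2K\sum_{i,j}\Big(W_{ij}-\sqrt{W_{ij}a_ic_j}\Big)^+.\tag{4.1}$$

**PROPOSITION 2.** *The function $\Psi_K$ is convex on the nonnegative orthant, and*

$$\Phi_K\big(B-(M-ac^\top)\big)\le\|B-M\|_1+\Psi_K(a,c).$$

*If $\operatorname{rank}M\le r$, then $\min\Psi_K\le2r\|B-M\|_1+(2r+2)\mathrm{OPT}_K$.*

*Proof.* Convexity follows from the concavity of $\sqrt{a_ic_j}$. For $w,z\ge0$,

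$$(w-\sqrt{wz})^+\le(w-z)^+\le2(w-\sqrt{wz})^+.\tag{4.2}$$

Indeed, all three terms vanish if $z\ge w$. Otherwise, use $w-z=(\sqrt w-\sqrt z)(\sqrt w+\sqrt z)$.

The positive part of $B-M+ac^\top$ has norm at most $\|B-M\|_1+\|a\|_1\|c\|_1$. Its negative part has entries $(W_{ij}-a_ic_j)^+$. The right inequality in (4.2) now gives the first bound.

For the second bound, apply Proposition 1 to $D=M-\hat M$. This matrix has rank at most $2r$ and norm at most $\|B-M\|_1+\mathrm{OPT}_K$. The first term of (4.1) is therefore at most $2r(\|B-M\|_1+\mathrm{OPT}_K)$. Since $M-ac^\top\le\hat M$, we have $(W_{ij}-a_ic_j)^+\le(\hat M_{ij}-B_{ij})^+$. By the left inequality in (4.2), the second term is at most $2\,\mathrm{OPT}_K$. ∎

### 4.2 A Correction That Preserves the Rank

Suppose $\operatorname{rank}M_0=r$. Use the algorithm of Lemma 1 to compute $(U,P)$ for the column space of $M_0$ and $(V,Q)$ for its row space. Then $M_0=U^\top SV$, where $S=PM_0Q^\top$ is invertible. Put

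$$\sigma=1/\|S^{-1}\|_{\max}.$$

This number plays the role of the smallest singular value. Choose $k,l$ with $|(S^{-1})_{lk}|=1/\sigma$, and subtract $1/(S^{-1})_{lk}$ from $S_{kl}$. By the matrix determinant lemma, the resulting matrix $S_1$ is singular. Hence

$$M_1:=U^\top S_1V\quad\text{satisfies}\quad\operatorname{rank}M_1\le r-1,\qquad\|M_1-M_0\|_1\le\sigma.\tag{4.3}$$

When $\sigma$ is small, (4.3) frees a factor for the rank-one correction at little cost. When $\sigma$ is large, we linearize the rank constraint instead. For $E\in\mathbb R^{r\times r}$ with $\|E\|_1\le\sigma/2$, $G\in\mathbb R^{r\times m}$ and $H\in\mathbb R^{r\times n}$, define

$$\begin{aligned}
L(E,G,H)&=U^\top(S+E)V+G^\top V+U^\top H,\\
R(E,G,H)&=L(E,G,H)+G^\top(S+E)^{-1}H,\\
\Theta_K(E,G,H)&=\Phi_K\big(B-L(E,G,H)\big)+\frac{K}{2\sigma}\big(\|G\|_1+\|H\|_1\big)^2.
\end{aligned}$$

The function $\Theta_K$ is convex.

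**PROPOSITION 3.** *The matrix $R=R(E,G,H)$ is well defined, has rank at most $r$, and satisfies $\Phi_K(B-R)\le\Theta_K(E,G,H)$. If $\sigma\ge8r^2\Delta$, then*

$$\min\Theta_K\le\mathrm{OPT}_K+144\,r^4K\Delta^2/\sigma.$$

*Proof.* By (3.2), term $j$ of the series $\sum_{j\ge0}(-S^{-1}E)^jS^{-1}$ has max norm at most $2^{-j}/\sigma$. Thus $S+E$ is invertible, and

$$\|(S+E)^{-1}\|_{\max}\le2/\sigma.\tag{4.4}$$

The rank bound follows from the factorization

$$R=\big(U^\top(S+E)+G^\top\big)(S+E)^{-1}\big((S+E)V+H\big).\tag{4.5}$$

By (3.2) and (4.4),

$$\|R-L\|_1\le\frac{2\|G\|_1\|H\|_1}{\sigma}\le\frac{(\|G\|_1+\|H\|_1)^2}{2\sigma}.\tag{4.6}$$

Together with (3.1), this gives $\Phi_K(B-R)\le\Theta_K$.

For the last claim, let $D=\hat M-M_0$ and choose

$$E=PDQ^\top,\qquad G^\top=DQ^\top-U^\top E,\qquad H=PD-EV.$$

Then $\|E\|_1\le4r^2\Delta\le\sigma/2$. Both $\|G\|_1$ and $\|H\|_1$ are at most $2r\Delta+\|E\|_1\le6r^2\Delta$.

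The three factors in (4.5) are now $\hat MQ^\top$, $(P\hat MQ^\top)^{-1}$ and $P\hat M$. Since $P\hat MQ^\top$ is invertible and $\operatorname{rank}\hat M\le r$, we can write $\hat M=\hat MQ^\top Z$ for some $Z$. Multiplying by $P$ gives $Z=(P\hat MQ^\top)^{-1}P\hat M$, so $R=\hat M$. By (3.1) and (4.6), the value of $\Theta_K$ at this point is at most $\mathrm{OPT}_K+2K(12r^2\Delta)^2/(2\sigma)$. ∎

## 5 ALGORITHM

The first procedure increases the rank by at most one.

**ALGORITHM 5.1.** Rank-one correction (SHIFT)

1. Input $B$, $K$ and a matrix $M$ of rank at most $r$. If $M=B$, output $M$.
2. Find $a,c\ge0$ with $\Psi_K(a,c)\le\min\Psi_K+\|B-M\|_1$.
3. Output $M-ac^\top$.

Since $\Psi_K(0,0)\le2K\|B-M\|_1$, every minimizer has $\|a\|_1+\|c\|_1\le(8K\|B-M\|_1)^{1/2}$. Step 2 is therefore an approximate convex minimization over an explicit box. The ellipsoid method performs it in time polynomial in the input length (Grötschel *et al.*, 1988). By Proposition 2,

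$$\Phi_K\big(B-\mathrm{SHIFT}(M)\big)\le\|B-M\|_1+\Psi_K(a,c)\le(2r+2)\big(\|B-M\|_1+\mathrm{OPT}_K\big).\tag{5.1}$$

The second procedure keeps the rank at most $r$ by comparing the two corrections.

**ALGORITHM 5.2.** QMF with no extra factor

1. Input $B$, $K$ and a start $M_0$. If $\operatorname{rank}M_0<r$, output $\mathrm{SHIFT}(M_0)$.
2. Compute $U,V,S,\sigma$ and $M_1$ as in Section 4.2.
3. Set $M'=\mathrm{SHIFT}(M_1)$.
4. Minimize $\Theta_K$ subject to $\|E\|_1\le\sigma/2$, and set $M''=R(E,G,H)$.
5. Output whichever of $M'$ and $M''$ has the smaller loss.

After slack variables are introduced, Step 4 is a convex quadratic program, which can be solved exactly in polynomial time. Both algorithms thus run in time polynomial in the bit lengths of $B$, $\tau$ and the start, even when $r$ is not fixed.

## 6 APPROXIMATION GUARANTEES AND OPTIMALITY

We begin with output rank $r$.

**THEOREM 6.1.** *Given any $B$, any $\tau\le1/2$ and an $\alpha$-start, Algorithm 5.2 returns a matrix of rank at most $r$ with loss at most $36r^3(\alpha+1)\,\tau^{-1/2}\,\mathrm{OPT}_K$.*

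*Proof.* If $\operatorname{rank}M_0<r$, use (5.1) and (3.3). Otherwise, both candidates have rank at most $r$. If $\sigma\ge8r^2\Delta\sqrt K$, Proposition 3 gives

$$\Phi_K(B-M'')\le\mathrm{OPT}_K+18r^2\Delta\sqrt K\le19r^2\Delta\sqrt K.$$

If $\sigma<8r^2\Delta\sqrt K$, then (4.3) and (5.1) give

$$\Phi_K(B-M')\le(2r+2)(\Delta+\sigma)\le36r^3\Delta\sqrt K.$$

Now apply (3.3) and $K\le1/\tau$. ∎

The square root arises because freeing a factor costs about $\sigma$, while linearizing costs about $K\Delta^2/\sigma$. The next theorem shows that no efficient method improves the resulting exponent.

We say that *the factor $g$ is NP-hard at output rank $k$* if, given $B$, $\tau$ and $\theta>0$, it is NP-hard to distinguish $\mathrm{OPT}_K(r)\le\theta$ from $\mathrm{OPT}_K(k)>g\theta$. Any algorithm returning rank at most $k$ and loss at most $g\,\mathrm{OPT}_K(r)$ would distinguish these cases.

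**THEOREM 6.2.** *Fix $r\ge1$, $\varepsilon\in(0,1/2)$ and $\gamma>0$. With $\tau$ part of the input, the factor $\tau^{-1/2+\varepsilon}$ is NP-hard at output rank $r$. This holds for $n\times n$ integer matrices with $\|B\|_{\max}\le n$ and levels $\tau\ge n^{-\gamma}$.*

The lower bounds are proved in Section 7. With one more latent factor, the level no longer affects the guarantee.

**THEOREM 6.3.** *Let $M_0$ be an $\alpha$-start.*

*(a) For every $\tau\le1/2$, $\mathrm{SHIFT}(M_0)$ has rank at most $r+1$ and loss at most $2(r+1)(\alpha+1)\mathrm{OPT}_K$.*

*(b) Given a finite list of rational levels in $(0,1)$, one can compute in polynomial time matrices $M(\tau)$ of rank at most $r+1$ such that $M(\tau)\le M(\tau')$ whenever $\tau<\tau'$. At each listed level, the check loss of $M(\tau)$ is at most $40(r+1)(\alpha+1)$ times the rank-$r$ optimum.*

*Proof.* Part (a) follows from (5.1) and (3.3).

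For (b), first consider the levels at most $1/2$, with parameters $K_1<K_2<\cdots$. Let $(a^i,c^i)$ be the pair computed by $\mathrm{SHIFT}(M_0)$ at $K_i$. Put $w_i=e+\Psi_{K_i}(a^i,c^i)$, so that

$$e\le w_i\le2(r+1)(\alpha+1)\mathrm{OPT}_{K_i}.$$

For each integer $h\ge0$, let $i(h)$ be the largest $i$ with $w_i\le4^he$, if there is one. Let $h_i$ be the least $h$ for which $i(h)$ exists and $i(h)\ge i$. Then $h_i$ is nondecreasing in $i$, and $4^{h_i}e\le4w_i$. Summing only over those $h$ for which $i(h)$ exists, define

$$\tilde a^i=\sum_{h\le h_i}a^{i(h)},\qquad\tilde c^i=\sum_{h\le h_i}c^{i(h)}.$$

The fits $M_0-\tilde a^i(\tilde c^i)^\top$ lie below $M_0$ and are nonincreasing in $i$.

We have $(\|\tilde a^i\|_1+\|\tilde c^i\|_1)/2\le\sum_{h\le h_i}2^h\sqrt e\le2^{h_i+1}\sqrt e$. The second term of (4.1) is nondecreasing in $K$ and nonincreasing in $a$ and $c$. Comparing with the index $i(h_i)\ge i$ bounds this term by $4^{h_i}e-e$. Therefore

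$$e+\Psi_{K_i}(\tilde a^i,\tilde c^i)\le5\cdot4^{h_i}e\le20w_i,$$

and Proposition 2 gives the loss bound.

For levels above $1/2$, apply the same construction to $-B$ and $-M_0$ at the levels $1-\tau$, and negate the results. These fits lie above $M_0$ and are nondecreasing in $\tau$. ∎

With the start (S3), part (a) gives the factor $4r+4+\varepsilon$ for any fixed $\varepsilon>0$. The linear growth in $r$ is conditionally necessary, however many extra factors are allowed, provided their number is constant.

**THEOREM 6.4.** *Assume SSEH, and fix $k\ge r\ge2$, $\varepsilon\in(0,1)$ and $\gamma>0$. With $\tau$ part of the input, the factor $r-\varepsilon$ is NP-hard at output rank $k$. This holds for $B\in\{0,-1\}^{n\times n}$ and levels $\tau\ge n^{-\gamma}$.*

Our algorithms rely on the fact that subtracting a nonnegative matrix lowers every fitted observation. RIP does not provide this property, and Theorem 6.1 does not extend to all RIP operators.

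**THEOREM 6.5.** *Let $r=1$ and $\mathcal A(M)=\frac12(M,M,-M,-M)$, so that $\|\mathcal A(M)\|_2=\|M\|_F$. For fixed $\varepsilon\in(0,1)$, with $b$ and $\tau$ part of the input, it is NP-hard to approximate the QMF optimum within $\tau^{-1+\varepsilon}$.*

## 7 HARD INSTANCES

The size restrictions in Theorems 6.2 and 6.4 come from padding. Repeating every row and every column of $B$ exactly $s$ times multiplies each $\mathrm{OPT}_K(k)$ by $s^2$. For one inequality, repeat an optimal fit. For the other, restrict a fit of the large matrix to one uniformly random copy of each row and each column. This does not increase the rank, and it divides the loss by $s^2$ in expectation. It therefore suffices to construct instances in which $K$ and $\|B\|_{\max}$ are polynomially bounded.

### 7.1 Systems of Product Inequalities

A *product system* of size $N$ consists of the inequalities

$$\underline u_i\le u_i\le\bar u_i,\qquad\underline v_j\le v_j\le\bar v_j,\qquad u_iv_j\le\beta_{ij}\qquad(1\le i,j\le N).$$

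The intervals are nonempty with integer endpoints in $[-2,2]$, and each $\beta_{ij}$ is an integer in $[-2,4]$. The system is *robustly infeasible* if it has no real solution even after every inequality is relaxed by $1/20$.

**LEMMA 2.** *It is NP-hard to distinguish feasible product systems from robustly infeasible ones.*

*Proof.* We first express 3SAT using $\pm1$ variables, two fixed variables $T=1$ and $F=-1$, and constraints of the form $z\in\{z',z''\}$. Represent a Boolean variable and its negation by $x$ and $\bar x$, and impose $T\in\{x,\bar x\}$ and $F\in\{x,\bar x\}$. For a clause $\ell_1\vee\ell_2\vee\ell_3$, introduce a new variable $w$, and impose $w\in\{\ell_1,\ell_2\}$ and $T\in\{w,\ell_3\}$.

For each variable $z$, create $u_z,v_z\in[-1,1]$ with $u_zv_z\le-1$. Restrict $u_T$ to $1$ and $u_F$ to $-1$. For each constraint $C$ of the form $z\in\{z',z''\}$, create $u_C,v_C\in[-2,2]$ with

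$$u_Cv_C\le-2,\qquad u_Cv_z\le-1,\qquad u_Cv_{z'}\le1,\qquad u_{z''}v_C\le1.$$

Set all remaining $\beta_{ij}$ to $4$.

Given a satisfying assignment, put $(u_z,v_z)=(z,-z)$. Put $(u_C,v_C)=(2z,-z)$ if $z=z'$, and $(u_C,v_C)=(z,-2z)$ otherwise. All the inequalities hold.

Conversely, take a solution of the relaxed system. Then $u_z$ and $v_z$ have opposite signs and moduli at least $0.95/1.05>0.9$. Assign $z=\operatorname{sign}u_z$, which gives $T$ and $F$ their required values. For each $C$, the first two inequalities force $\operatorname{sign}u_C=z$ and $\operatorname{sign}v_C=-z$. They also force $\max(|u_C|,|v_C|)\ge\sqrt{1.95}>1.3$.

If $|u_C|>1.3$, then $|u_Cv_{z'}|>1.05$, so this product is negative and $z'=z$. If $|v_C|>1.3$, the last inequality similarly gives $z''=z$. Thus every constraint is satisfied. ∎

Fix $\kappa=1/200$. We will use the following estimate. If $\lambda>0$, $|1/\lambda-1|\le3\kappa$ and $|g|\le2$, then

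$$\lambda w\le g+\kappa\quad\Longrightarrow\quad w\le g+\kappa+3\kappa(2+\kappa)<g+1/20.\tag{7.1}$$

### 7.2 Proof of Theorem 6.2

First let $r=1$. Given a product system and an integer $\Lambda\ge N$, set $K=\Lambda^2$ and

$$B=\begin{pmatrix}\Lambda^2&-\Lambda^2&\Lambda\bar v^\top\\-\Lambda^2&\Lambda^2&-\Lambda\underline v^\top\\\Lambda\bar u&-\Lambda\underline u&\beta\end{pmatrix}.$$

If $(u,v)$ is feasible, take $x=(\Lambda,-\Lambda,u)$ and $y=(\Lambda,-\Lambda,v)$. Then $xy^\top\le B$, and the loss equals

$$\Lambda\|\bar u-\underline u\|_1+\Lambda\|\bar v-\underline v\|_1+\sum_{i,j}(\beta_{ij}-u_iv_j)\le8\Lambda N+8N^2\le16\Lambda N.$$

Now let the system be robustly infeasible, and suppose that $\Phi_K(B-xy^\top)\le\kappa\Lambda^2$ for some $x,y$. Then $xy^\top\le B+\kappa$ entrywise. Moreover, the four entries of the upper left block are fitted with relative error at most $\kappa$.

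Rescale so that $x_1=\Lambda$, and call the last $N$ coordinates of $x$ and $y$ respectively $u$ and $v$. The numbers $y_1/\Lambda$ and $-y_2/\Lambda$ lie in $[1-\kappa,1+\kappa]$, and $-x_2/\Lambda$ is a ratio of two numbers in this interval. Hence

$$x_1/\Lambda,\qquad-x_2/\Lambda,\qquad y_1/\Lambda,\qquad-y_2/\Lambda$$

are positive and have reciprocals within $3\kappa$ of one.

Each interval constraint has the form $w\le g$, where $w=\pm u_i$ or $\pm v_j$. Dividing the corresponding border entry of $xy^\top\le B+\kappa$ by $\Lambda$ gives $\lambda w\le g+\kappa$, where $\lambda$ is one of these four numbers. By (7.1), all the relaxed interval constraints hold. The lower right block gives $u_iv_j\le\beta_{ij}+\kappa$. This contradicts robust infeasibility, so every fit of rank at most one has loss above $\kappa\Lambda^2$.

For $r>1$, use $B'=\operatorname{diag}(\Lambda^4I_{r-1},B)$. In the feasible case, the optimum is again at most $16\Lambda N$. In the robustly infeasible case, suppose that $\operatorname{rank}M\le r$ and $\Phi_K(B'-M)\le\kappa\Lambda^2/2$, and partition $M$ in the same way as $B'$.

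Since $\|M_{11}-\Lambda^4I\|_1\le\Lambda^4/2$, the argument for (4.4) gives $\|M_{11}^{-1}\|_{\max}\le2\Lambda^{-4}$. By (3.2), the matrix $Z=M_{21}M_{11}^{-1}M_{12}$ satisfies $\|Z\|_1\le\kappa^2/2$. The Schur complement $M_{22}-Z$ has rank at most one, and

$$\Phi_K(B-M_{22}+Z)\le\kappa\Lambda^2/2+\kappa^2\Lambda^2/2\le\kappa\Lambda^2.$$

This contradicts the rank-one case.

For every $r$, the two cases are therefore separated by a factor exceeding $\Lambda/(6400N)$. Take $\Lambda=(12800N)^{\lceil1/(2\varepsilon)\rceil}$. Since $\tau=1/(1+\Lambda^2)$,

$$\tau^{-1/2+\varepsilon}\le2\Lambda^{1-2\varepsilon}\le\Lambda/(6400N).$$

Lemma 2 and padding complete the proof. ∎

### 7.3 Proof of Theorem 6.4

We use SSEH only through the following result. Hyperedges are nonempty and are counted with multiplicity.

**LEMMA 3** (Manurangsi, 2017, Lemma 4). *Assume SSEH. For every $\delta>0$, it is NP-hard to distinguish the following cases for a hypergraph $(\mathcal V,\mathcal E)$.*

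*(Yes) There is a bisection of $\mathcal V$ in which each side contains at least $(1/2-\delta)|\mathcal E|$ hyperedges.*

*(No) Every set of at most $|\mathcal V|/2$ vertices contains at most $\delta|\mathcal E|$ hyperedges.*

The next lemma says that a matrix of bounded rank can cover a well-spread pattern of ones only by being large almost everywhere.

**LEMMA 4.** *For $k\ge1$ and $\eta\in(0,1/6)$, there is $\zeta>0$ with the following property. Let $A\in\{0,1\}^{n\times n}$ have a one in every submatrix with more than $\zeta n$ rows and more than $\zeta n$ columns. If $K\ge n^2/\eta$ and $\operatorname{rank}Z\le k$, then*

$$\Phi_K(Z-A)\ge(1-6\eta)n^2-\|A\|_1.$$

*Proof.* We may assume that $\Phi_K(Z-A)\le n^2$. Then $Z\ge A-\eta$ and $\|Z\|_1\le2n^2$. By Lemma 1, $Z=(nU)^\top(PZ/n)$. Thus $Z_{ij}=\langle x_i,y_j\rangle$ for vectors in $\mathbb R^k$ with

$$\sum_i\|x_i\|_1\le kn,\qquad\sum_j\|y_j\|_\infty\le2n.$$

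Discard the rows with $\|x_i\|_1>k/\eta$ and the columns with $\|y_j\|_\infty>2/\eta$. There are at most $\eta n$ of each.

By uniform continuity, each of the two corresponding balls can be partitioned into at most $q=q(k,\eta)$ cells so that the inner product varies by at most $\eta$ on any product of cells. Put $\zeta=\eta/q$, and discard the rows and columns whose cells have at most $\zeta n$ members. At least $(1-2\eta)n$ rows and as many columns remain.

Every remaining block contains a one of $A$, so $Z\ge1-2\eta$ throughout that block. Hence $\|Z\|_1\ge(1-2\eta)^3n^2\ge(1-6\eta)n^2$. Finally, $\Phi_K(Z-A)\ge\|Z\|_1-\|A\|_1$. ∎

To prove the theorem, choose a rational $\eta>0$ so small that

$$g:=\frac{1-6\eta}{1/r+\eta}>r-\varepsilon>1,$$

and take $\zeta$ from Lemma 4. Choose a large integer $t$, and then a small $\delta>0$, so that

$$t\delta\le\zeta,\qquad r\big[(1/r+2^{-t})(1+2\delta)^t+2t\delta\big]^2<1/r+\eta.\tag{7.2}$$

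Given a hypergraph, index rows and columns by $\mathcal E^t$, so that $n=|\mathcal E|^t$. Let $A_{xy}=1$ if the hyperedges $x_l$ and $y_l$ intersect for every $l\le t$, and let $A_{xy}=0$ otherwise. Set

$$B=-A,\qquad K=\lceil n^2/\eta\rceil,\qquad\theta=(1/r+\eta)n^2-\|A\|_1.$$

The fit $M=-Z$ then has loss $\Phi_K(Z-A)$.

*The Yes case.* Call a tuple exceptional if one of its hyperedges is cut by the bisection. The exceptional tuples have density at most $2t\delta$. The others fall into $2^t$ classes according to the side of each coordinate. Each class has density at most $(1/2+\delta)^t$, and $A$ vanishes between different classes.

Divide the classes into $r$ groups, each with at most $2^t/r+1$ classes. Let $z_s$ be the indicator vector of group $s$ together with all exceptional tuples, and let $Z=\sum_{s=1}^rz_sz_s^\top$. Then $Z\ge A$, and (7.2) gives $\|Z\|_1<(1/r+\eta)n^2$. Therefore

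$$\mathrm{OPT}_K(r)\le\|Z\|_1-\|A\|_1<\theta.$$

In particular, an instance with $\theta\le0$ can be recognized at once as a No instance. We assume $\theta>0$ from now on.

*The No case.* We claim that any $X,Y\subseteq\mathcal E^t$ of density above $t\delta$ contain $x\in X$ and $y\in Y$ with $A_{xy}=1$.

Suppose the claim fails for $t=1$. Then the union of the hyperedges in $X$ is disjoint from the union of those in $Y$. One of these unions has at most $|\mathcal V|/2$ vertices and contains more than $\delta|\mathcal E|$ hyperedges, a contradiction.

For $t>1$, call a hyperedge $f$ heavy for $X$ if the fiber $\{x':(f,x')\in X\}$ has density above $(t-1)\delta$. More than a $\delta$ fraction of the hyperedges are heavy for $X$, and the same holds for $Y$. By the case $t=1$, some hyperedge heavy for $X$ intersects one that is heavy for $Y$. Applying the induction hypothesis to their fibers proves the claim.

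Lemma 4 now applies. Since $g>1$, it gives

$$\mathrm{OPT}_K(k)\ge g(1/r+\eta)n^2-\|A\|_1\ge g\theta>(r-\varepsilon)\theta.$$

Lemma 3 and padding complete the proof. ∎

### 7.4 Proof of Theorem 6.5

Given a product system, put

$$\bar B=\begin{pmatrix}1&\bar v^\top\\\bar u&\beta\end{pmatrix},\qquad\underline B=\begin{pmatrix}1&\underline v^\top\\\underline u&-4\,\mathbf 1\mathbf 1^\top\end{pmatrix},\qquad b=\tfrac12(\bar B,\bar B,-\underline B,-\underline B).$$

The objective divided by $\tau$ is $\Phi_K(\bar B-M)+\Phi_K(M-\underline B)$. If $(u,v)$ is feasible, take $x=(1,u)$ and $y=(1,v)$. The matrix $xy^\top$ lies between $\underline B$ and $\bar B$, so its value is $\|\bar B-\underline B\|_1\le16N^2$.

Conversely, if $M=xy^\top$ has value at most $\kappa K$, then $\underline B-\kappa\le M\le\bar B+\kappa$. Rescale so that $x_1=1$, which gives $|y_1-1|\le\kappa$. By (7.1), with $\lambda\in\{1,y_1\}$, the remaining coordinates solve the relaxed system.

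The two cases of Lemma 2 are thus separated by a factor exceeding $K/(3200N^2)$. For $K=(6400N^2)^{\lceil1/\varepsilon\rceil}$, this is at least $(K+1)^{1-\varepsilon}=\tau^{-1+\varepsilon}$. ∎

## 8 CONCLUDING REMARKS

For fully observed QMF with fixed target rank $r$ and with the level as part of the input, the effect of an extreme level depends on a single latent factor. At output rank $r$, the best polynomial-time approximation factor has exponent exactly $1/2$ in $1/\tau$, unless P = NP. At output rank $r+1$, the factor can be made independent of $\tau$. For $r\ge2$ and polynomially bounded integer data, the best factor at any constant output rank above $r$ lies between $r$ and $4r+4$, assuming SSEH and $\mathrm{NP}\not\subseteq\mathrm{BPP}$.

Several questions remain. We have not determined the constant within this last range, nor the best dependence on $r$ in Theorem 6.1. Our lower bounds make no claim about a fixed level $\tau$. Finally, the instances in Theorem 6.2 have entries of both signs, and it would be useful to know the exponent for nonnegative data such as latencies.
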